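# Minimax Dynamical Range Extenders for Recursive Neural Filters

Claude

*Autonomous unpublished manuscript*

*A range extender by linear prediction predicts a neural filter's next estimate from its earlier ones, leaving only the residual for the recurrent network to produce. Since the estimates do not exist before training, Lo and Yu fit the predictor to the signal. This paper asks how small a residual can be guaranteed from knowledge of the signal, and by which predictor.*

*The signal is scalar, and it or one of its differences is stationary with a spectral density. The range is the long-run mean square of the residual of the minimum-variance estimate. The worst case is taken over all signal and measurement processes with the given signal spectrum and a given bound on the mean square filtering error. The minimax range over linear predictors of unrestricted order is found in closed form, together with explicit predictors that approach it. No estimator based on earlier measurements has a better worst case, even if it is nonlinear and tailored to the measurement process.*

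*The problem is also solved, through a fixed-point equation, for measurements that do not anticipate the white noise driving the signal. For these measurements and a minimum-phase signal, the estimate is never harder to predict than the signal if and only if the signal's infinite-order least-squares predictor has gain at most one.*

*Fitting the predictor to the signal can fail badly. If a stationary Gaussian signal has a spectral density with nonintegrable reciprocal and is observed in independent white Gaussian noise of any positive variance, the resulting range tends to infinity with the order of the predictor.*

**Keywords**—Dynamical range extender, linear prediction, minimax, minimum variance, outer function, recursive neural filter.

## I. INTRODUCTION

The problem of minimum-variance filtering is to produce, at each time $n$, the estimate

$$\hat x_n=E[x_n\mid y^n]$$

of a signal $x_n$ from the measurements $y^n=(y_1,\dots,y_n)$. In the synthetic approach, a recurrent neural network (RNN) is trained on realizations of the two processes. Approximation theorems for such filters are available on finite horizons [1], [2] and, under stationarity and stability assumptions, uniformly in time [3].

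When the signal is large or grows, Lo and Yu [2] follow the RNN with a dynamical range extender, which adds an auxiliary estimate to the RNN's output. Their extender by linear prediction adds $\sum_{j=1}^Jc_j\hat x_{n-j}$. The RNN then has to produce only

$$\hat x_n-\sum_{j=1}^Jc_j\hat x_{n-j}.\tag{1}$$

Their accumulator is the case $J=1$, $c_1=1$.

They point out a difficulty in [2, Sec. VII-D]: the sequence to be predicted is unavailable when the $c_j$ must be chosen. Their remedy is to use the least-squares predictor of the signal, on the ground that a good estimate resembles the signal. If the result is unsatisfactory, one of their suggestions is to increase $J$.

The main purpose of this paper is to find the best that can be done in this situation. Suppose that the designer knows the spectrum $S$ of the signal and a bound $D$ on the mean square filtering error, and nothing else. Write $\langle\cdot\rangle$ for the average over frequency. For scalar signals with stationary differences, we prove that the infimum of the root mean square values of (1) that can be guaranteed, over all orders $J$, is

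$$2\tau\sinh\Big\langle\operatorname{arsinh}\frac{\sqrt S}{2\tau}\Big\rangle.\tag{2}$$

Here $\tau\in(0,\infty]$ is determined from $D$ by an explicit equation. As $\tau\to0$, (2) becomes the geometric mean of $\sqrt S$, which is the Szegő–Kolmogorov prediction error of the signal. As $\tau\to\infty$, it becomes the arithmetic mean of $\sqrt S$.

The problem is formulated in Section II, and (2) is proven in Sections III and IV. Nonanticipating measurements are treated in Section V. Section VI examines the predictor fitted to the signal, and Section VII gives two examples.

To our knowledge the question has not been posed before, but several results are related. The closest is the inequality $\exp\langle\log|P_+a|\rangle\le\langle|a|\rangle$ for the Riesz projection $P_+$, conjectured in [4] and proven in [5]. In filtering terms, it gives the bound $\langle\sqrt S\rangle$ for a stationary Gaussian signal with a scalar Gaussian measurement, when the predictor is chosen with knowledge of that measurement. Theorem 1 below uses one predictor for all measurement processes, covers growing signals, and gives the exact dependence on $D$.

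Bounds on the volatility of conditional expectations over all information sets have been studied for present-value models in economics [6], [7]. The use of a least favorable spectrum comes from minimax prediction [8], [9], where the class of spectra is given in advance. The multiplier inequality in Section III is of the kind used in distributionally robust filtering [10], where the optimal filter is computed iteratively. The average in (2) and the associated outer function also occur in source coding with uncorrelated distortion [11], with a different distortion formula.

## II. SIGNAL PROCESSES AND OUTPUT RANGES

For a function on the unit circle, let $\langle f\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}f(e^{i\theta})\,d\theta$ and $\|f\|^2=\langle|f|^2\rangle$. All transfer functions have real coefficients. The projections of $L^2$ onto the nonnegative and the negative powers of $z$ are $P_+$ and $P_-$.

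The unit delay is $B$. For an orthonormal sequence $w_n$ and $f=\sum f_kz^k\in L^2$, we write $f(B)w_n=\sum f_kw_{n-k}$. Negative powers of $z$ thus refer to the future.

Fix an integer $m\ge0$ and put $q(z)=(1-z)^m$. A *signal* is a sequence $x_n$, $n\ge1-m$, of real random variables with finite second moments, such that

$$s_n=q(B)x_n,\qquad n\ge1,$$

is zero-mean and wide-sense stationary with a spectral density $S_0$, where $Es_n^2=\langle S_0\rangle>0$. Its *spectrum* is $S=S_0/|q|^2$. The case $m=1$ includes random walks, and $m=2$ includes the constant-velocity model of target tracking.

A *measurement process* is any sequence of random vectors $y_n$, $n\ge1$, on the same probability space. It need not be linear, Gaussian, or stationary. The filtering error is $\varepsilon_n=x_n-\hat x_n$. The power of a sequence $u$ is

$$\mathcal P(u)=\limsup_{N\to\infty}\frac1N\sum_{n=1}^NEu_n^2.$$

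For $D>0$, let $\mathcal A(D)$ be the class of all pairs $(x,y)$ with the given $m$ and $S$ and with $\mathcal P(\varepsilon)\le D$. The distribution and initial values of $x$ are otherwise free.

An *extender* is a polynomial $c(z)=1-\sum_{j=1}^Jc_jz^j$ of any degree. Its *range* is $\mathcal P(c(B)\hat x)$, which does not depend on its initialization.

Any auxiliary estimate that is a function of $y^{n-1}$ leaves a residual at least as large in mean square as

$$\nu_n=\hat x_n-E[\hat x_n\mid y^{n-1}].$$

Therefore

$$\underline V(D):=\sup_{\mathcal A(D)}\mathcal P(\nu)\ \le\ V(D):=\inf_c\,\sup_{\mathcal A(D)}\mathcal P(c(B)\hat x).\tag{3}$$

In $\underline V$ the auxiliary estimator is arbitrary and is chosen after the pair. In $V$ it is linear and time-invariant and is chosen first.

These quantities also govern filters that are only nearly optimal. Suppose that the filter output $\tilde x$ has $\mathcal P(\tilde x-\hat x)\le\delta^2$. By the triangle inequality, the root mean square of the RNN output is then at least $\mathcal P(\nu)^{1/2}-\delta$. With the extender $c$, it is at most $\mathcal P(c(B)\hat x)^{1/2}+(1+\sum|c_j|)\delta$.

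We use the following standard facts about the Hardy spaces $H^p$ [12].

1) For real $\ell\in L^1$, there is an outer function with boundary modulus $e^{-\ell}$ and value $e^{-\langle\ell\rangle}$ at the origin.
2) The polynomial $q$ is outer, and so is every bounded analytic function with positive real part.
3) (Smirnov's theorem.) The quotient of an $H^2$ function by an outer function is in $H^p$ whenever its boundary values are in $L^p$.

## III. A BOUND FOR ALL MEASUREMENT PROCESSES

For $\tau>0$, put

$$\ell=\operatorname{arsinh}\frac{\sqrt S}{2\tau},\qquad L=\langle\ell\rangle,\qquad r=e^{-L}.$$

Since $\ell\le\log(1+\sqrt S/\tau)$ and $\log|q|$ is integrable, we have $0<L<\infty$. Let $\varphi$ be the outer function with $|\varphi|=e^{-\ell}$ and $\varphi(0)=r$. Then $|\varphi|\le1$ and

$$\sqrt S=\tau\left(|\varphi|^{-1}-|\varphi|\right).\tag{4}$$

Define

$$R_\tau=\tau^2(r^{-1}-r)^2=(2\tau\sinh L)^2,\qquad D_\tau=\tau^2(\|\varphi\|^2-r^2),\qquad\lambda_\tau=r^{-2}-1,\tag{5}$$

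and

$$c_\tau=\frac{(1-r^2)\,\varphi}{r(1-r\varphi)},\qquad\text{so that}\qquad1-c_\tau=\frac1r\cdot\frac{r-\varphi}{1-r\varphi}.\tag{6}$$

Thus $c_\tau\in H^\infty$, $c_\tau(0)=1$, and $|1-c_\tau|\le1/r$.

*Lemma 1:* For all $\tau,\delta>0$, there is an extender $c$, depending only on $m$, $S$, $\tau$, and $\delta$, such that every pair with spectrum $S$ satisfies

$$\mathcal P(c(B)\hat x)\le R_\tau+\lambda_\tau\big(\mathcal P(\varepsilon)-D_\tau\big)+\delta\big(1+\mathcal P(\varepsilon)\big).\tag{7}$$

*Proof:* Put $\gamma=r^{-2}+\delta>1$. For $c\in H^\infty$ with $\|1-c\|_\infty^2<\gamma$, let

$$\Phi(c)=\Big\langle\frac{|c|^2S}{1-|1-c|^2/\gamma}\Big\rangle.$$

We bound the range in terms of $\Phi$, evaluate $\Phi$ at $c_\tau$, and then approximate $c_\tau$ by polynomials.

*Step 1.* Let $c=qg$ be an extender, with $g$ a polynomial. Put $b=1-c$, and assume $\|b\|_\infty^2<\gamma$. We show that

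$$\mathcal P(c(B)\hat x)\le(\gamma-1)\mathcal P(\varepsilon)+\Phi(c).\tag{8}$$

For $n>J=\deg c$,

$$c(B)\hat x_n+\varepsilon_n=g(B)s_n+b(B)\varepsilon_n.$$

The two terms on the left are orthogonal, because the first is a function of $y^n$. Let $X_N=\sum_{n=1}^Ns_nz^n$ and $Z_N=\sum_{n=1}^N\varepsilon_nz^n$. For $J<n\le N$, the right side is the coefficient of $z^n$ in $gX_N+bZ_N$. By the Cauchy–Schwarz inequality,

$$|gX_N+bZ_N|^2\le\frac{|g|^2|X_N|^2}{1-|b|^2/\gamma}+\gamma|Z_N|^2.$$

Parseval's identity now gives

$$\sum_{n=J+1}^N\Big(E[(c(B)\hat x_n)^2]+E\varepsilon_n^2\Big)\le\Big\langle\frac{|g|^2\,E|X_N|^2}{1-|b|^2/\gamma}\Big\rangle+\gamma\sum_{n=1}^NE\varepsilon_n^2.$$

The function $E|X_N|^2/N$ is a Fejér mean of $S_0$, so it converges to $S_0$ in $L^1$. Since $|g|^2S_0=|c|^2S$, dividing by $N$ yields (8).

*Step 2.* From (6),

$$1-r^2|1-c_\tau|^2=\frac{(1-r^2)(1-|\varphi|^2)}{|1-r\varphi|^2}.$$

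Together with (4), this gives

$$|c_\tau|^2S=\lambda_\tau\tau^2(1-|\varphi|^2)\big(1-r^2|1-c_\tau|^2\big).$$

In particular, $|c_\tau|^2S$ is bounded. Since $1/\gamma<r^2$,

$$\Phi(c_\tau)\le\lambda_\tau\tau^2(1-\|\varphi\|^2)=R_\tau-\lambda_\tau D_\tau.\tag{9}$$

*Step 3.* We first make $c_\tau$ divisible by $q$. For $0<\beta,t<1$, let

$$\chi=(1-z)^\beta\Big(\frac{1-z}{1-tz}\Big)^m.$$

Then $\chi(0)=1$ and $\chi/q\in H^\infty$. The second factor is bounded by $2^m$, and as $t\to1$ it tends to $1$ uniformly away from $z=1$. Hence $\chi\to(1-z)^\beta$ uniformly. The function $(1-z)^\beta$ has modulus at most $2^\beta$ and argument in $[-\beta\pi/2,\beta\pi/2]$. We can therefore choose a sequence of such $\chi$ along which

$$\chi\to1\ \text{a.e.},\qquad\sup\big(|\chi|+|1-\chi|\big)\to1.$$

Since $1-\chi c_\tau=(1-\chi)+\chi(1-c_\tau)$, we have $\limsup\|1-\chi c_\tau\|_\infty\le1/r<\sqrt\gamma$. By dominated convergence, $\Phi(\chi c_\tau)\to\Phi(c_\tau)$. Fix $c'=\chi c_\tau$ with $\|1-c'\|_\infty^2<\gamma$ and $\Phi(c')<\Phi(c_\tau)+\delta$.

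Write $c'=qg$ with $g\in H^\infty$, and let $g_k=F_k*g$ be the Fejér means of $g$. They are polynomials with $g_k(0)=1$ and $|g_k|\le\|g\|_\infty$, and they converge to $g$ almost everywhere. Moreover,

$$|qg_k-F_k*c'|(z)\le\frac{\|g\|_\infty}{2\pi}\int_{-\pi}^{\pi}F_k(\theta)\,|q(z)-q(ze^{-i\theta})|\,d\theta\to0$$

uniformly in $z$. Hence $\limsup\|1-qg_k\|_\infty\le\|1-c'\|_\infty$.

As $|qg_k|^2S\le\|g\|_\infty^2S_0$, dominated convergence gives $\Phi(qg_k)\to\Phi(c')$. For large $k$, the extender $c=qg_k$ satisfies (7) by (8) and (9). □

## IV. MINIMAX RANGE EXTENDERS

Step 1 treated the filtering error as an almost arbitrary disturbance. Nevertheless, the resulting bound is attained by the error of a true conditional expectation.

*Lemma 2:* For every $\tau>0$, there is a jointly Gaussian pair with spectrum $S$ and scalar measurements such that $E\varepsilon_n^2=D_\tau$ and $E\nu_n^2\ge R_\tau$ for all $n\ge1$.

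*Proof:* Put

$$a_+=\tau(\varphi^{-1}-r),\qquad a_-=\tau(r-\bar\varphi),\qquad a=a_++a_-=\tau\,\frac{1-|\varphi|^2}{\varphi}.\tag{10}$$

By (4), $|a|^2=S$ and $|\varphi|^{-1}\le1+\sqrt S/\tau$. Smirnov's theorem therefore gives $qa_+\in H^2$, and the value of $qa_+$ at the origin is $\sqrt{R_\tau}$. The function $a_-$ contains only negative powers of $z$, and $\|a_-\|^2=D_\tau$.

Let $e_n$, $n\in\mathbb Z$, be a standard white Gaussian sequence. Set $y_n=0$ for $n\le0$, and define

$$q(B)y_n=(qa_+)(B)e_n\quad(n\ge1),\qquad x_n=y_n+a_-(B)e_n\quad(n\ge1-m).\tag{11}$$

Then $q(B)x_n=(qa)(B)e_n$ has spectral density $S_0$.

The measurements $y^n$ depend only on $e_k$, $k\le n$, whereas $x_n-y_n$ has mean zero and depends only on $e_k$, $k>n$. Hence $\hat x_n=y_n$ and $E\varepsilon_n^2=D_\tau$. Finally, $y_n$ is $\sqrt{R_\tau}\,e_n$ plus a function of $e_k$, $k<n$, so $E\nu_n^2\ge R_\tau$. □

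Define

$$D_\infty=\tfrac12\big(\langle S\rangle-\langle\sqrt S\rangle^2\big)$$

if $S$ is integrable, and $D_\infty=\infty$ otherwise. We can now state the main theorem.

*Theorem 1:* Let $m$ and $S$ be as in Section II, and let $D>0$.

1) If $D<D_\infty$, then $D=D_\tau$ for some $\tau>0$, and
$$V(D)=\underline V(D)=R_\tau.$$

2) If $D\ge D_\infty$, then
$$V(D)=\underline V(D)=\langle\sqrt S\rangle^2.$$

3) In case 1), every extender $c$ satisfies
$$\sup_{\mathcal A(D)}\mathcal P(c(B)\hat x)\ge R_\tau+\tau^2(1-r)^2\|c-c_\tau\|^2.$$
Hence every sequence of extenders whose worst-case ranges approach $V(D)$ converges to $c_\tau$ in $H^2$.

*Proof:* Letting $\delta\to0$ in Lemma 1 gives, for all $D$ and $\tau$,

$$V(D)\le R_\tau+\lambda_\tau(D-D_\tau).\tag{12}$$

By (3) and Lemma 2, it follows that $V(D)=\underline V(D)=R_\tau$ whenever $D=D_\tau$.

The function $D_\tau$ is continuous, and $0\le D_\tau\le\tau^2$. As $\tau\to\infty$, we have $L\to0$ and $2\tau\ell\uparrow\sqrt S$. Hence $\lambda_\tau\to0$ and $R_\tau\to\langle\sqrt S\rangle^2\le\infty$. With $\omega(u)=e^{-u}-1+u\ge0$, we can write

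$$D_\tau=r^2\big\langle\tau^2\omega(2\ell-2L)\big\rangle.$$

The integrand tends almost everywhere to $\frac12(\sqrt S-\langle\sqrt S\rangle)^2$ and is at most $\frac12e^{2L}(\sqrt S+\langle\sqrt S\rangle)^2$. Thus $D_\tau\to D_\infty$, by dominated convergence if $S$ is integrable and by Fatou's lemma if it is not. The intermediate value theorem completes the proof of 1).

Applying Lemma 1 at $\tau$ to the pair of Lemma 2 at $\tau'$ gives $R_{\tau'}\le R_\tau+\lambda_\tau(D_{\tau'}-D_\tau)$. Adding the same inequality with $\tau$ and $\tau'$ exchanged, we obtain

$$(\lambda_\tau-\lambda_{\tau'})(D_{\tau'}-D_\tau)\ge0.$$

Since $\lambda_\tau$ is strictly decreasing, $D_\tau$ is nondecreasing. If $D\ge D_\infty$, all the pairs of Lemma 2 therefore belong to $\mathcal A(D)$, and

$$R_\tau\le\underline V(D)\le V(D)\le R_\tau+\lambda_\tau D.$$

Letting $\tau\to\infty$ proves 2).

For 3), suppose first that $q$ does not divide $c$. Then some polynomial in $n$ of degree less than $m$ is not annihilated by $c(B)$. Adding large multiples of it to the signal in (11) keeps the pair in $\mathcal A(D)$ and makes the range arbitrarily large.

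If $q$ divides $c$, the range for the pair (11) is $\|ca_+\|^2$. The function $ca_+$ is in $H^2$ and has the value $\sqrt{R_\tau}$ at the origin, while $c_\tau a_+\equiv\sqrt{R_\tau}$. Hence

$$\|ca_+\|^2=R_\tau+\|(c-c_\tau)a_+\|^2.$$

Since $|a_+|\ge\tau(1-r)$, 3) follows. □

The limits in $\tau$ have simple forms. As $\tau\to0$, $\tau e^\ell$ decreases to $\sqrt S$, so $R_\tau\to\exp\langle\log S\rangle$.

For the other limit, write $\varphi=e^{-Lp_\tau}$, where $p_\tau(z)$ is the integral of $(\zeta+z)/(\zeta-z)$ against the probability density $\ell/L$ on the circle. As $\tau\to\infty$, (6) shows that $c_\tau-2/(1+p_\tau)\to0$ locally uniformly in the disk. If $\sqrt S$ is integrable, then $\ell/L\to\sqrt S/\langle\sqrt S\rangle$ in $L^1$. If it is not, the density $\ell/L\le\sqrt S/(2\tau L)$ concentrates at $z=1$. Denoting the Fourier coefficients of $\sqrt S$ by $\alpha_k$, we obtain

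$$\lim_{\tau\to\infty}c_\tau(z)=\begin{cases}\alpha_0\big/\sum_{k\ge0}\alpha_kz^k,&\sqrt S\in L^1,\\[2pt]1-z,&\sqrt S\notin L^1.\end{cases}\tag{13}$$

In the second case the limit is the accumulator, whatever the value of $m$.

## V. NONANTICIPATING MEASUREMENT PROCESSES

The measurements in (11) may carry information about disturbances that have not yet affected the signal. In many applications this is impossible, and we now exclude it.

Fix a nonzero $\eta\in H^2$ and put $h=\eta/q$. Consider signals with $s_n=\eta(B)w_n$, where $w_n$, $n\in\mathbb Z$, is zero-mean and orthonormal. Their spectrum is $|h|^2$. A pair is *nonanticipating* if

$$E[w_k\mid x_n,y^n]=0\qquad\text{for }k>n\ge1.$$

This holds, for example, if the $w_k$ are independent and $(x_n,y^n)$ is a function, linear or not, of $w_k$, $k\le n$, and of noise independent of $w$. Let $W(D)$ and $\underline W(D)$ be defined as in (3), with the suprema restricted to these pairs.

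The idea is that adding a linear combination of future $w_k$ to the signal changes its spectrum but not its estimate. Lemma 1 can be applied after any such addition, and we look for the best one.

For complex $K$, define

$$T_\tau(K)=\begin{cases}K,&|K|\le\tau,\\ \tau^2/\bar K,&|K|>\tau,\end{cases}$$

and consider the equation

$$\kappa=P_+T_\tau(h+\kappa),\qquad\kappa\in H^2.\tag{14}$$

*Theorem 2:* Let $h$ be as above, and let $D>0$.

1) For every $\tau>0$, (14) has a solution, and $d_\tau=-P_-T_\tau(h+\kappa)$ is the same for all solutions.

2) Let $R_\tau^*$, $D_\tau^*+\|d_\tau\|^2$, and $\lambda_\tau^*$ be the three quantities in (5), computed with $|h+d_\tau|^2$ in place of $S$. Put $D_\infty^*=\sup_\tau D_\tau^*$. If $D<D_\infty^*$, then $D=D_\tau^*$ for some $\tau$, and
$$W(D)=\underline W(D)=R_\tau^*.$$

3) If $D\ge D_\infty^*$, then $W(D)=\underline W(D)=\lim_{\tau\to\infty}R_\tau^*$.

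*Proof:* The map $T_\tau$ is continuous and bounded by $\tau$. Off the circle $|K|=\tau$ its differential has norm at most one, so it is 1-Lipschitz. Differentiation in $\tau$ gives $|T_\tau-T_{\tau'}|\le2|\tau-\tau'|$.

The right side of (14) is thus a nonexpansive map of the closed ball of radius $\tau$ in $H^2$ into itself. Browder's theorem [13] states that a nonexpansive self-map of a nonempty closed bounded convex subset of a Hilbert space has a fixed point. So (14) has a solution.

Let $\kappa,d$ and $\kappa',d'$ come from solutions at $\tau$ and $\tau'$. Since $T_\tau(h+\kappa)=\kappa-d$, orthogonality gives

$$\|\kappa-\kappa'\|^2+\|d-d'\|^2\le\big(\|\kappa-\kappa'\|+2|\tau-\tau'|\big)^2.$$

As $\|\kappa-\kappa'\|\le\tau+\tau'$, this proves 1) and shows that $d_\tau$ is continuous in $L^2$.

Fix $\tau$, and write $d=d_\tau$, $K=h+\kappa$, and

$$f=h+d=K-T_\tau(K).$$

Then $qf\in L^2$. Also $f\ne0$: otherwise $h=-d$ would lie in $H^2$ by Smirnov's theorem and would therefore vanish. So $|f|^2$ is a spectrum in the sense of Section II.

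Let $\varphi$, $a_\pm$, and $a$ now be computed from $|f|^2$. Since $|f|=\max(0,|K|-\tau^2/|K|)$, (4) gives

$$|\varphi|=\min(1,\tau/|K|),\qquad f=K(1-|\varphi|^2).\tag{15}$$

*Upper bound.* For a nonanticipating pair, put $x_n'=x_n+d(B)w_n$. This signal has spectrum $|f|^2$. The added term has conditional mean zero given $(x_n,y^n)$, so

$$E[x_n'\mid y^n]=\hat x_n,\qquad E(x_n'-\hat x_n)^2=E\varepsilon_n^2+\|d\|^2.\tag{16}$$

Lemma 1 applied to $(x',y)$ therefore gives

$$W(D)\le R_\tau^*+\lambda_\tau^*(D-D_\tau^*).\tag{17}$$

*Lower bound.* Put $u=K\varphi/\tau$. By (15), $|u|\le1$ on the circle. Since $qu\in H^2$, Smirnov's theorem gives $u\in H^\infty$.

By (10) and (15), $au=f$, and $|u|=1$ wherever $a\ne0$. Thus $u'=\sqrt{1-|u|^2}$ satisfies $au'=0$.

Take independent standard white Gaussian sequences $w$ and $w'$. Then

$$e_n=u(B)w_n+u'(B)w_n'$$

is also standard white Gaussian. Construct $(x',y)$ from $e$ by (11) for the spectrum $|f|^2$, and set $x_n=x_n'-d(B)w_n$. Then

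$$q(B)x_n=(qf-qd)(B)w_n=\eta(B)w_n,$$

as required.

Because $u\in H^\infty$, the measurements $y^n$ depend only on $w'$ and on $w_k$, $k\le n$. The transfer function from $w$ to $x-y$ is

$$a_-u-d=h-a_+u=\frac{\eta-qa_+u}{q}.\tag{18}$$

The left side is in $L^2$, so Smirnov's theorem applied to the right side puts it in $H^2$. Hence $x_n$ also depends only on $w'$ and on $w_k$, $k\le n$, and the pair is nonanticipating.

By (16) and Lemma 2, this pair has $E\varepsilon_n^2=D_\tau^*$ and $E\nu_n^2\ge R_\tau^*$. With (17), we obtain $W(D)=\underline W(D)=R_\tau^*$ whenever $D=D_\tau^*$.

*The values of $D$ covered.* The function $\operatorname{arsinh}(t/2\tau)$ is Lipschitz in $t$ and in $\log\tau$. The continuity of $d_\tau$ therefore implies that of $D_\tau^*$. Since $0\le D_\tau^*\le\tau^2$, 2) follows.

If $D\ge D_\infty^*$, then $R_\tau^*\le\underline W(D)\le V(D)<\infty$ for all $\tau$. By (5), this forces $\lambda_\tau^*\to0$ as $\tau\to\infty$. Since

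$$R_\tau^*\le\underline W(D)\le W(D)\le R_\tau^*+\lambda_\tau^*D,$$

3) follows. □

## VI. RANGE EXTENDERS FITTED TO THE SIGNAL

The design in [2] presumes that the estimate is about as predictable as the signal. Theorem 2 tells exactly when nonanticipating measurements can never make it less predictable.

Let $\eta$ be outer, that is, minimum phase, and scale the signal so that $\eta(0)=1$. The infinite-order least-squares predictor of the signal is then $1-1/h$, and its error variance is $1$.

*Corollary:* If $|1-1/h|\le1$ throughout the unit disk, then $W(D)=1$ for every $D>0$. Otherwise, $W(D)>1$ for every $D>0$.

*Proof:* The condition is equivalent to $\operatorname{Re}h\ge\frac12$ in the disk. Assume that it holds, and define $k>0$ by $k(1+k)=\tau^2$. Then $K=h+k$ satisfies $\operatorname{Re}K\ge k+\frac12>\tau$. Hence

$$P_+T_\tau(K)=P_+(\tau^2/\bar K)=\frac{\tau^2}{1+k}=k,$$

so the constant $k$ solves (14). The function $\tau/K$ is outer, and by (15) it equals $\varphi$. Thus $r=\tau/(1+k)$ and $R_\tau^*=1$ for all $\tau$, which gives $W\equiv1$.

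For the converse, the Gaussian pair with $y=x$ and zero initial values shows that $W\ge1$. By Theorem 2, $W$ is the infimum of the affine functions in (17), so it is concave and nondecreasing. If it equals $1$ at some $D>0$, it therefore equals $1$ everywhere.

In that case $R_\tau^*\le1$ for all $\tau$, while (17) with $D\to0$ gives $1\le R_\tau^*-\lambda_\tau^*D_\tau^*$. So $R_\tau^*=1$ and $D_\tau^*=0$. The function (18) then vanishes, that is, $h=a_+u$. Evaluating at the origin gives $u(0)=1$, and hence $u\equiv1$.

With $k=\tau r$, we now have $h+k=\tau/\varphi$ and $k(1+k)=\tau^2$. Since $|\varphi|\le1$,

$$|h|^2+2k\operatorname{Re}h\ge k$$

throughout the disk. Letting $\tau\to\infty$ gives $\operatorname{Re}h\ge\frac12$. □

For stable first-order autoregressions and for the random walk, the condition holds. The proof shows that the function (6), computed from $|f|^2$, is then $1/h$, which supports the design in [2] for these signals. For other signals, that design can fail even with the most ordinary measurements.

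*Theorem 3:* Let $x$ be a stationary Gaussian signal whose spectral density $S$ has $\langle1/S\rangle=\infty$. Let $y_n=x_n+v_n$, where $v$ is white Gaussian noise of variance $\sigma^2>0$, independent of $x$. Let $c^{(J)}$ minimize $\langle|c|^2S\rangle$ among extenders of degree at most $J$. Then

$$\mathcal P(c^{(J)}(B)\hat x)\to\infty\qquad\text{as }J\to\infty.$$

*Proof:* Extend the processes to all integer times. Let $g$ be outer with $|g|^2=S+\sigma^2$ and $g_0=g(0)>\sigma$. Write $y_n=g(B)e_n$, where $e$ is the normalized innovation of $y$.

The noise $v_n$ is orthogonal to $e_k$ for $k<n$, and $Ev_ne_n=\sigma^2/g_0$. The estimate of $x_n$ from the infinite past is therefore $(g-\sigma^2/g_0)(B)e_n$. By stationarity and martingale convergence, its mean square distance from $\hat x_n$ tends to zero. Since $|g|\ge\sigma$,

$$\mathcal P(c^{(J)}(B)\hat x)\ge(\sigma-\sigma^2/g_0)^2\,\|c^{(J)}\|^2.$$

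It remains to show that $\|c^{(J)}\|\to\infty$. If not, a subsequence converges weakly to some $c\in H^2$ with $c(0)=1$. Szegő's theorem [14] states that $\langle|c^{(J)}|^2S\rangle\to G:=\exp\langle\log S\rangle$. Weak lower semicontinuity gives $\langle|c|^2\min(S,M)\rangle\le G$ for every $M$, so $\langle|c|^2S\rangle\le G$.

Since $c\ne0$ almost everywhere, $G>0$. Jensen's inequality and $\langle\log|c|\rangle\ge\log|c(0)|=0$ now give

$$G\ge\langle|c|^2S\rangle\ge\exp\big\langle\log(|c|^2S)\big\rangle\ge G.$$

Equality forces $|c|^2S=G$ almost everywhere. Then $1/S$ is integrable, which is a contradiction. □

## VII. EXAMPLES

*Example 1:* Let $m=0$ and $x_n=w_n+w_{n-1}$. The signal has variance $2$ and prediction error variance $1$, and $\langle\sqrt S\rangle=4/\pi$. By Theorem 1,

$$V(D)=16/\pi^2\approx1.621\qquad\text{for }D\ge1-8/\pi^2.$$

For nonanticipating measurements, use the function $u=\sum u_kz^k$ from the proof of Theorem 2. Since $a=f\bar u$ and $\langle d\bar u\rangle=0$, the Schwarz–Pick inequality gives

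$$\sqrt{R_\tau^*}=\langle a\rangle=\langle h\bar u\rangle=u_0+u_1\le u_0+1-u_0^2\le\tfrac54.$$

Conversely, take Gaussian $w$ and $y_n=u(B)w_n$ with $u=(1+2z)/(2+z)$. This measurement process is white, and $\nu_n=\frac54y_n$. Hence $W(D)=25/16$ for $D\ge2$.

With no extender at all, the range is at most $2$. With the extender fitted to the Gaussian signal and measurements in independent white Gaussian noise, Theorem 3 shows that it tends to infinity with $J$.

*Example 2:* Let $m\ge1$ and $S_0=1$, so that the signal is $m$-fold summed white noise and $\sqrt S=|2\sin(\theta/2)|^{-m}$. We have

$$D_\tau=\tau^2\big(\langle\omega(2\ell)\rangle-\omega(2L)\big).$$

Substitute $\theta=(2\tau)^{-1/m}t$ and let $\tau\to\infty$. Dominated convergence gives $\langle\omega(2\ell)\rangle\asymp\tau^{-1/m}$, and also $L\asymp\tau^{-1/m}$ if $m\ge2$. For $m=1$, splitting the integral at $|\theta|=1/\tau$ gives $2\tau L=\pi^{-1}\log\tau+O(1)$. In all cases $D_\tau\asymp\tau^{2-1/m}$. Therefore, as $D\to\infty$,

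$$\sqrt{V(D)}=\frac{\log D}{\pi}+O(1)\quad(m=1),\qquad V(D)\asymp D^{(2m-2)/(2m-1)}\quad(m\ge2).$$

For the random walk, the logarithm is due entirely to anticipation, since the Corollary gives $W\equiv1$.

The prediction-error filter of the signal is $q$. Its range for the pair (11) is $R_\tau\|q/c_\tau\|^2$. By (13), and Fatou's lemma applied to the Taylor coefficients,

$$\liminf_{D\to\infty}\frac{\sup_{\mathcal A(D)}\mathcal P(q(B)\hat x)}{V(D)}\ge\|(1-z)^{m-1}\|^2=\binom{2m-2}{m-1}.$$

For large $D$, fitting the extender to the signal thus loses asymptotically a factor of at least $2$ in worst-case range when $m=2$, and at least $6$ when $m=3$.

## VIII. CONCLUSION

For scalar signals with stationary differences, a range extender can be designed before the filter exists, with an exact worst-case guarantee on the mean square of the RNN output.

1) The minimax range is the square of (2). It is approached by polynomial approximations of (6), which require one spectral factorization once $\tau$ is found.
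2) Among auxiliary estimators based on earlier measurements, neither nonlinearity nor knowledge of the measurement process improves the worst case.
3) For nonanticipating measurements, the same formulas apply to the spectrum corrected by (14).
4) The least-squares predictor of the signal is minimax for some signals under nonanticipating measurements. For other signals, raising its order increases the range without bound.

These results concern mean square range and predictors of unrestricted order. They do not address peak amplitude, the optimum for a fixed $J$, or extenders that use the current measurement, such as those by Kalman filtering in [2].
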